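\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\pk}[1]{\boldsymbol{P}\{#1\}}
\newcommand{\E}[1]{\boldsymbol{E}\{#1\}}
\newcommand{\ve}{\varepsilon}
\newcommand{\oF}{\overline{F}}
\newcommand{\equaldis}{\stackrel{d}{=}}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks[4]

\begin{document}
\title[Independent Components in Scale Mixture Models]
{Independent Components in Scale Mixture Models with Bounded Angular Part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a scale mixture $(RU_1,\dots,RU_d)$, $d\ge2$, where the radius $R>0$ is independent of a bounded vector $\U$ with positive components. For which radii can $\U$ be chosen so that the components of the mixture are independent? We give a necessary and sufficient condition when the components are required to have a finite moment of some negative order: $R$ has a stretched exponential moment, its Mellin transform has no zeros in a half-plane $\re s\ge-\ve$, and the modulus of the transform on the boundary line passes an explicit series test. With no condition at the origin, we show that independence leaves two possibilities. Either the tail of $R$ is lighter than every Weibull tail, or $R$ is in the Gumbel max-domain of attraction with a regularly varying scaling function and the support of $\U$ has, up to scaling of the axes, an $\ell_p$ sphere as its upper boundary.
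\end{abstract}

\maketitle

\section{Introduction}
Consider a random vector in $\R^d$, $d\ge 2$, of the form
\begin{equation}\label{eq:S}
(X_1,\dots,X_d)=(RU_1,\dots,RU_d),
\end{equation}
where the radius $R>0$, with distribution function $F=1-\oF$, is independent of the angular part $\U=(U_1,\dots,U_d)$. Such scale mixtures serve as models of dependence, which the common factor $R$ is meant to create. Yet the most familiar of them, the standard Gaussian vector, has independent components. So does the bivariate mixture in which, for some $p>0$, $R^p$ is gamma distributed with shape $\alpha+\beta$ and $U_1^p=1-U_2^p$ has the $beta(\alpha,\beta)$ law.

Hashorva (2012) found the exact asymptotics of the joint survivor function of \eqref{eq:S} for $d=2$ when $F$ is in the Gumbel max-domain of attraction, that is, when
\begin{equation}\label{eq:G}
\lim_{x\to\infty}\frac{\oF(x+t/w(x))}{\oF(x)}=e^{-t},\qquad t\in\R,
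\end{equation}
for a positive scaling function $w$. We write $F\in GMDA(w)$. In that paper $\U$ either has a prescribed behaviour near an absorbing point or has functionally dependent components, and it is bounded in all the examples. One of these places $\U$ on an $\ell_p$ circle. For the functional model the residual dependence index is computed assuming also that $w$ is regularly varying. Engelke et al.\ (2019) obtain the coefficients of extremal dependence for many further classes of radii and angular parts.

These results measure how far the tail of \eqref{eq:S} is from independence. Exact independence is well understood when the geometry of $\U$ is fixed beforehand. Maxwell's theorem treats the uniform law on the sphere, Lukacs (1955) the constraint $U_1+U_2=1$, and Ferguson (1964), after taking logarithms, the constraint $\max(U_1,U_2)=1$; see also Kagan et al.\ (1973). Each time a parametric family results. James and Orbanz (2017) produce independence by random scaling in a different setting, where the scaling factor depends on the variable it scales. To our knowledge the following question has not been considered: \emph{for which radii $R$ is there some bounded $\U$ such that $X_1,\dots,X_d$ are independent?}

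We answer it under one side condition, namely that the $X_i$ have a finite moment of some negative order (Proposition \ref{prop:main}). The radii in question form an infinite-dimensional class which is the same for every $d$. It is described by the growth and the zeros of the Mellin transform of $R$, together with a series test.

Our second result (Proposition \ref{prop:tail}) needs no side condition. It says that the assumptions recalled above largely follow from independence. If $\U$ is bounded and the $X_i$ are independent, then either $R$ is lighter tailed than every Weibull law, or there is a $p\in(0,\infty)$ such that $F\in GMDA(w)$, $w$ is regularly varying with index $p-1$, and the upper boundary of the support of the normalised vector $\U$ is the $\ell_p$ sphere.

The proofs draw on several known ideas. The series test comes from near subadditivity, as in de Bruijn and Erd\H{o}s (1952). The construction of $\U$ combines the uniformisation of Jensen (1953) with the link between urns and birth processes (Athreya and Karlin (1968)). We also make a signed kernel positive by convolving it with a probability law, an idea from Ruzsa and Sz\'ekely (1988) used again by Pomatto et al.\ (2020). Here the kernel need not be a finite measure and the result has to live on a half-line, so we argue by a saddle point estimate instead. That a zero-free region forces asymptotic normality is the theme of Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021). The passage from asymptotically normal exponential families to tail asymptotics goes back at least to Balkema et al.\ (1993).

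The paper is organised as follows. Section 2 contains the characterisation and Section 3 the tail asymptotics. Section 4 gives three applications, and the proofs are collected in Section 5.

\section{Radii Compatible With Independence}
From now on $d\ge2$, and $\U$ has positive components and is independent of $R$. We say that $\U$ \emph{decouples} $R$ if $RU_1,\dots,RU_d$ are mutually independent. Signs play no role, since absolute values of independent variables are independent, and independent signs can be attached afterwards. Write
$$M(s):=\E{R^s},\qquad I_n:=[2^n,2^{n+1}),\qquad x_+:=\max(x,0).$$
For $\ve\ge0$ we say that $R$ satisfies \emph{condition} $D(\ve)$ if the following hold.
\begin{itemize}
\item[(D1)] $\E{R^{-\ve}}<\infty$, and $\E{\exp(R^c)}<\infty$ for some $c>0$.
\item[(D2)] $M(s)\ne0$ for all complex $s$ with $\re s\ge-\ve$.
\item[(D3)] The function $u(t):=-\ln|M(-\ve+it)/M(-\ve)|$ satisfies
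\begin{equation}\label{eq:test}
\sum_{n=0}^\infty 2^{-n}\sup_{t\in I_n}\Bigl(u(t)-\frac2t\int_0^tu(y)\,dy\Bigr)_+<\infty .
\end{equation}
\end{itemize}

\begin{prop}\label{prop:nec}
If a bounded vector decouples $R$, then $R$ satisfies $D(0)$.
\end{prop}

For the converse we need a family of model radii. Call a multiset $\PP\subset(0,\infty)$ \emph{admissible} if it is the union, with multiplicities, of at most countably many finite or infinite sequences $\lambda_{n,0}<\lambda_{n,1}<\cdots$ with the following property. The increments of the $n$th sequence are non-decreasing and at least $1/\kappa_n$, where $\kappa_n>0$ and
\begin{equation}\label{eq:adm}
\sum_n(\kappa_n+1/\lambda_{n,0})<\infty .
\end{equation}
One-term sequences and the empty multiset are allowed. Since $\sum_l\lambda_{n,l}^{-2}\le\lambda_{n,0}^{-2}+\kappa_n/\lambda_{n,0}$, we have $\sum_{\lambda\in\PP}\lambda^{-2}<\infty$. With independent unit exponential variables $\xi_\lambda$ we may therefore define
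$$R_\PP:=\exp\Bigl(\sum_{\lambda\in\PP}\frac{1-\xi_\lambda}{\lambda}\Bigr),\qquad
M_\PP(s):=\E{R_\PP^s}=\prod_{\lambda\in\PP}\frac{e^{s/\lambda}}{1+s/\lambda},\quad \re s>-\inf\PP .$$
Our main result is the following.

\begin{prop}\label{prop:main}
For a positive random variable $R$ and any $d\ge2$ the following are equivalent.
\begin{itemize}
\item[(i)] $R$ is decoupled by a bounded vector $(U_1,\dots,U_d)$ such that $\E{(RU_i)^{-\delta}}<\infty$ for all $i$ and some $\delta>0$.
\item[(ii)] $R$ satisfies $D(\ve)$ for some $\ve>0$.
\item[(iii)] $RB\equaldis R_\PP$ for some admissible $\PP$ and some bounded $B>0$ independent of $R$.
\end{itemize}
\end{prop}

{\bf Remarks:} (a) Statement (ii) does not involve $d$. Hence if (i) holds for $d=2$, it holds for every $d$.

(b) If $R$ satisfies $D(0)$, then for every $\ve>0$ the size-biased law $r^\ve F(dr)/M(\ve)$ satisfies $D(\ve)$. So the necessary condition of Proposition \ref{prop:nec} becomes sufficient after an arbitrarily slight size-biasing. We do not give an exact criterion when the negative moment in (i) is dropped.

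(c) The bracket in \eqref{eq:test} vanishes for $u(t)=ct$. In particular (D3) holds whenever $u$ is continuous and $u(t)=ct+O(t/\ln^2t)$ as $t\to\infty$.

We illustrate the conditions with two examples.

{\bf Example 1.} By the Weierstrass product for the gamma function, $\PP=\{p(\alpha+l):l\ge0\}$ makes $R_\PP^p$ gamma distributed with shape $\alpha$. This is the classical case. Finite arithmetic progressions give multiples of powers of beta variables. A lognormal radius violates (D1), so no bounded vector decouples it. Boundedness matters here: if $N,N'$ are independent standard Gaussian, then $(e^{N'},e^{-N'})$ decouples $e^N$.

{\bf Example 2.} Condition (D3) does not follow from the other two. Let $T_n:=2^{n^2}$ and $\nu_n:=T_n/n$, $n\ge1$. Let $\xi$ be unit exponential and $N_n$ Poisson with mean $\nu_n$, all independent, and put $R:=\xi\exp(\sum_n(\nu_n-N_n)/T_n)$. Then
$$M(s)=\Gamma(1+s)\exp\Bigl(\sum_n\nu_n\bigl(e^{-s/T_n}-1+s/T_n\bigr)\Bigr),\qquad\re s>-1,$$
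has no zeros. With $\Lambda:=\ln M$ we have, as $s\to\infty$,
$$s\Lambda''(s)=1+o(1)+\sum_n\frac1n\,\frac{s}{T_n}e^{-s/T_n}\to1 .$$
In view of the general identity
\begin{equation}\label{eq:ell}
s\frac{d}{ds}\frac{\Lambda(s)}s=\frac1s\int_0^sy\Lambda''(y)\,dy,
\end{equation}
$M(s)^{1/s}$ is regularly varying with index $1$. Thus (D1) and (D2) hold with $\ve=0$. By Stirling's formula the bracket in \eqref{eq:test} equals
$$O(\ln t)+\sum_m\nu_m\chi(t/T_m),\qquad\chi(x):=\frac{2\sin x}x-1-\cos x .$$
Here $|\chi|\le4$, and $\chi>0$ on $(0,\pi)$. At $t=T_n$ the bracket is therefore at least $(\chi(1)+o(1))T_n/n$, and the series \eqref{eq:test} diverges. No bounded vector decouples $R$.

\section{Tail Asymptotics Under Independence}
Multiplying the $U_i$ by positive constants does not affect independence, so we may normalise their upper endpoints. No moment of negative order is assumed in this section.

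\begin{prop}\label{prop:tail}
Suppose that $\U$ decouples $R$ and that each $U_i$ has upper endpoint $1$. Let $\Sp\subset[0,1]^d$ be the support of $\U$. Then $M(s)^{1/s}$ is regularly varying at infinity with some index $\kappa\in[0,\infty)$.

{\rm(i)} If $\kappa=0$, then $(1,\dots,1)\in\Sp$ and $\oF(x)=o(\exp(-x^q))$ for every $q>0$.

{\rm(ii)} If $\kappa=1/p>0$, then
\begin{equation}\label{eq:supp}
\Bigl\{y\in[0,1]^d:\sum_iy_i^p=1\Bigr\}\subset\Sp\subset\Bigl\{y\in[0,1]^d:\sum_iy_i^p\le1\Bigr\}.
\end{equation}
For large $x$ the equation $M'(v)/M(v)=\ln x$ has a unique solution $v=v(x)>0$, which is regularly varying with index $p$. Moreover $F$ has an infinite upper endpoint, $F\in GMDA(w)$ with $w(x)=v(x)/x$, and
\begin{equation}\label{eq:tail}
\oF(x)\sim\sqrt{\frac{p}{2\pi v(x)}}\;M(v(x))\,x^{-v(x)},\qquad x\to\infty .
\end{equation}
\end{prop}

{\bf Remarks:} (a) The index $\kappa$ depends on $R$ alone. Hence the supports of all normalised bounded vectors in $\R^d$ that decouple $R$ have the same upper boundary.

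(b) For $d=2$ the diagonal meets the $\ell_p$ circle at height $2^{-1/p}$. The formulas for the residual dependence index in Hashorva (2012) and Engelke et al.\ (2019, Corollary 1), where they apply, then give $\eta=(2^{-1/p})^p=1/2$, as independence requires.

(c) The tail behaviour in (ii) does not guarantee that $R$ can be decoupled by a bounded vector, even when $M$ has no zeros. By Lemma \ref{lem:gumbel} below, the radius of Example 2 has this behaviour with $p=1$.

The gamma laws show that every $p$ occurs. Case (i) occurs too, even for unbounded radii.

{\bf Example 3.} The single sequence $\PP=\{l\ln l:l\ge2\}$ is admissible, so $R_\PP$ is decoupled by a bounded vector. With $\Lambda=\ln M_\PP$ we have $\Lambda(s)/s\to\sum_\lambda1/\lambda=\infty$, so $R_\PP$ is unbounded. Further, $s\Lambda''(s)=\sum_\lambda s/(s+\lambda)^2\to0$, and \eqref{eq:ell} gives $\kappa=0$.

\section{Three Applications}
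\subsection{Mixtures of Gamma Radii}
For finite mixtures of gamma laws whose shapes differ by integers, the question reduces to the stability of a polynomial, and no side condition is needed.

\begin{cor}\label{cor:gamma}
Let $p,\alpha>0$, and let $R^p$ be a mixture, with weights $q_0,\dots,q_m$, of the gamma laws with unit scale and shapes $\alpha,\dots,\alpha+m$. Then $R$ is decoupled by a bounded vector if and only if all zeros of
$$Q(s):=\sum_{j=0}^mq_j\prod_{l=0}^{j-1}\Bigl(1+\frac s{\alpha+l}\Bigr)$$
have negative real part.
\end{cor}

For instance, contaminate the radius of the bivariate Gaussian law. Let $R^2$ be chi-squared with $2$ degrees of freedom with probability $1-q$, and with $8$ degrees of freedom with probability $q\in(0,1]$. Then $Q$ is proportional to $s^3+6s^2+11s+6/q$. By the Routh--Hurwitz criterion a bounded decoupling vector exists exactly when $q>1/11$. Thus a small contamination creates a dependence that no bounded angular part can remove, whereas a large one does not.

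\subsection{Functional Dependence}
If $U_2$ is a strictly decreasing function of $U_1$, only the classical examples remain. Proposition \ref{prop:tail} identifies the curve with no smoothness assumption, and Lukacs' theorem then identifies the laws.

\begin{cor}\label{cor:fun}
Let $W\in(0,1]$ be non-degenerate, let $z:(0,1]\to(0,\infty)$ be strictly decreasing, and suppose that $W$ and $z(W)$ have upper endpoint $1$. Then $(W,z(W))$ decouples $R$ if and only if, for some $p,\alpha,\beta>0$, we have $W^p+z(W)^p=1$ almost surely, $W^p$ has the $beta(\alpha,\beta)$ law, and $R^p$ has a gamma law with shape $\alpha+\beta$.
\end{cor}

\subsection{Radii Bounded Away From Zero}
The tail of an unbounded radius can rule out independence, but it can never guarantee that independence is attainable.

\begin{cor}\label{cor:away}
If $R$ is unbounded and $R\ge x_0$ almost surely for some $x_0>0$, then no bounded vector decouples $R$.
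\end{cor}

For example, a unit exponential radius $\xi$ is decoupled by a bounded vector, but $\max(\xi,x_0)$ is not, however small $x_0>0$ is.

\section{Proofs}
Let $\HH:=\{s:\re s>0\}$. The letter $C$ denotes finite constants which may change from line to line. We use the following classical fact (Garnett (1981), Section II.4). If $\phi\not\equiv0$ is bounded and analytic in $\HH$ and continuous on $\overline\HH$, then $\int_\R|\ln|\phi(it)||\,(1+t^2)^{-1}dt<\infty$. By Fubini's theorem this gives
\begin{equation}\label{eq:logint}
\sum_{n\ge0}4^{-n}\int_0^{2^{n+1}}\bigl|\ln|\phi(it)|\bigr|\,dt<\infty .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
We may assume $U_i\le1$. Choose $b\in(0,1)$ with $\pk{U_1>b,U_2>b}\ge1/2$. Then
$$\tfrac12\oF(x/b)\le\pk{X_1>x,X_2>x}=\pk{X_1>x}\pk{X_2>x}\le\oF(x)^2,$$
that is, $2\oF(x/b)\le(2\oF(x))^2$. If $2\oF(x_0)\le1/e$, iteration gives $\oF(x_0b^{-n})\le\exp(-2^n)$. Hence (D1) holds for any $c>0$ with $b^{-c}<2$.

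Put $m_j(s):=\E{U_j^s}$ and $M_j:=Mm_j$. These functions and $M$ are analytic in $\HH$ and continuous on $\overline\HH$. By independence
\begin{equation}\label{eq:fe}
M_1(s)M_2(z)=M(s+z)\,\E{U_1^sU_2^z},\qquad s,z\in\overline\HH .
\end{equation}
Suppose that $M(z_0)=0$ for some $z_0\in\overline\HH$. Then $M_1(it)M_2(z_0-it)=0$ for all real $t$. As $M_1(0)=1$, the function $M_2$ vanishes on a vertical segment. It therefore vanishes identically (use Schwarz reflection if the segment lies on the imaginary axis). This contradicts $M_2(0)=1$ and proves (D2).

Let $e_j(t):=-\ln|m_j(it)|\ge0$. Taking moduli in \eqref{eq:fe} with $s=iy$ and $z=i(t-y)$ we obtain
$$u(t)\le u(y)+u(t-y)+e_1(y)+e_2(t-y).$$
Averaging over $y\in(0,t)$ shows that for $t\in I_n$
$$u(t)-\frac2t\int_0^tu(y)\,dy\le2^{-n}\int_0^{2^{n+1}}(e_1(y)+e_2(y))\,dy .$$
Since $|m_j|\le1$ on $\overline\HH$, (D3) follows from \eqref{eq:logint}.
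\end{proof}

The proof of Proposition \ref{prop:main} rests on four lemmas. The first decouples the model radii. The second finds a model radius whose transform has nearly the same modulus as $M$ on the boundary line. The last two show that the quotient of the two transforms, after a correction, is the Laplace transform of a positive measure on a half-line.

\begin{lem}\label{lem:birth}
If $\PP$ is admissible, then $R_\PP$ is decoupled by a vector $\U\in(0,1]^d$ such that $\E{(R_\PP U_i)^{-\delta}}<\infty$ for all $i$ and some $\delta>0$.
\end{lem}

\begin{proof}
We may assume $\PP\neq\emptyset$. Consider first one finite sequence $\lambda_0<\dots<\lambda_{m-1}$ with non-decreasing increments, all at least $1/\kappa$. Extend it to an infinite sequence of the same kind with eventually constant increments, so that $\sum_l1/\lambda_l=\infty$. The sequence $\phi_l:=\lambda_l-\lambda_0$ is increasing and convex with $\phi_0=0$, hence superadditive. With $\mu_l:=\lambda_0/d+\phi_l$ it follows that
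\begin{equation}\label{eq:super}
\mu_{j_1}+\dots+\mu_{j_d}\le\lambda_n\qquad\text{whenever }j_1+\dots+j_d\le n .
\end{equation}

Define a Markov chain $J(n)\in\{0,1,\dots\}^d$ with $J(0)=0$ as follows. In the step from $n$ to $n+1$ it adds the $i$th unit vector with probability $\mu_{J_i(n)}/\lambda_n$, $i=1,\dots,d$, and otherwise it stays put. By \eqref{eq:super} these probabilities sum to at most one. Let $\xi_0,\xi_1,\dots$ be independent unit exponentials, independent of $J$, and perform this step at time $\sum_{l\le n}\xi_l/\lambda_l$.

The number of steps and the position together form a non-explosive Markov chain in continuous time. In it the $i$th coordinate of the position jumps at rate $\mu_j$ when its value is $j$, whatever the other coordinates and the number of steps are. Hence the $d$ coordinates are independent pure birth processes with rates $\mu_0,\mu_1,\dots$. The times $T_1,\dots,T_d$ at which they reach $m$ are thus independent, each distributed as $\sum_{l<m}\xi_l/\mu_l$. Since $N_i:=\min\{n:J_i(n)=m\}\ge m$, we can write
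$$T_i=S+Y_i,\qquad S:=\sum_{l<m}\frac{\xi_l}{\lambda_l},\qquad Y_i:=\sum_{m\le l<N_i}\frac{\xi_l}{\lambda_l}\ge0,$$
and $(Y_1,\dots,Y_d)$ is independent of $S$.

The function $g(x):=(\lambda_0/d+x)^{-1}-(\lambda_0+x)^{-1}$ decreases on $[0,\infty)$, with $g(0)=(d-1)/\lambda_0$ and integral $\ln d$. Also $\phi_l\ge l/\kappa$. So for $0<\delta\le\lambda_0/(2d)$
\begin{equation}\label{eq:expm}
\E{e^{\delta Y_i}}=\prod_{l<m}\frac{1-\delta/\lambda_l}{1-\delta/\mu_l}\le\exp\Bigl(2\delta\sum_{l<m}g(\phi_l)\Bigr)\le\exp\bigl(2\delta d(1/\lambda_0+\kappa)\bigr).
\end{equation}

Now apply this construction independently to the first $N$ terms of each of the first $N$ sequences of $\PP$, and add the results. We obtain $S^{(N)}$ and a vector $\boldsymbol Y^{(N)}\ge0$ independent of it, such that the variables $S^{(N)}+Y_i^{(N)}$, $i\le d$, are independent. Moreover $\E{S^{(N)}}-S^{(N)}$ converges in law to $\ln R_\PP$. For $\delta:=\min\PP/(2d)$, \eqref{eq:adm} and \eqref{eq:expm} give $\sup_N\E{\exp(\delta Y_i^{(N)})}<\infty$. Along a subsequence $\boldsymbol Y^{(N)}$ therefore converges in law to some $\boldsymbol Y\ge0$ with $\E{e^{\delta Y_i}}<\infty$, which we take independent of $R_\PP$. Weak limits of product measures are product measures, so $U_i:=e^{-Y_i}$ decouples $R_\PP$. Finally, $M_\PP(-\delta)<\infty$.
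\end{proof}

Call a locally bounded measurable function $\rho:[0,\infty)\to\R$ \emph{small} if
$$\sum_{n\ge0}2^{-n}a_n(\rho)<\infty,\qquad a_n(\rho):=\sup_{I_n}\rho_++2^{-n}\int_{I_n}|\rho(t)|\,dt .$$
The negative part of $\rho$ is controlled only on average. Finite sums of small functions are small. A measurable $\rho$ is small if
\begin{equation}\label{eq:omega}
|\rho(t)|\le\omega(t):=\sum_{n\ge0}b_n\ln(1+t^2/4^n),\qquad b_n\ge0,\quad\sum_nb_n2^{-n}<\infty,
\end{equation}
because $\omega$ is non-decreasing and $\int_0^\infty\omega(t)t^{-2}dt=\pi\sum_nb_n2^{-n}$. For admissible $\PP$ define the continuous function
$$u_\PP(t):=-\ln|M_\PP(it)|=\frac12\sum_{\lambda\in\PP}\ln(1+t^2/\lambda^2).$$

\begin{lem}\label{lem:disc}
If $u:[0,\infty)\to[0,\infty)$ is continuous and satisfies \eqref{eq:test}, then $u-u_\PP$ is small for some admissible $\PP$.
\end{lem}

\begin{proof}
We pass from $u$ to $u_\PP$ in four steps, each with a small difference.

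\emph{Step 1.} Put $K(t):=2t^{-2}\int_0^tu(y)\,dy$ and $r(t):=u(t)-tK(t)$, so that $K'(t)=2r(t)/t^2$. By \eqref{eq:test}, $\int_1^\infty r_+(t)t^{-2}dt<\infty$. Since $K\ge0$, it follows that $\int_1^\infty|r(t)|t^{-2}dt<\infty$. Hence $r$ is small, and $K$ has bounded variation on $[1,\infty)$.

\emph{Step 2.} Let $k_{-1}:=0$, and for $n\ge0$ let $k_n:=K(2^n)$ and $\Delta_n:=k_n-k_{n-1}$. Then $\sum_n|\Delta_n|<\infty$. The step function $k:=\sum_n\Delta_n\boldsymbol1_{[2^n,\infty)}$ equals $k_n$ on $I_n$. The function $t(K(t)-k(t))$ is small, since on $I_n$ its modulus is at most $2^{n+1}\int_{I_n}|K'|$.

\emph{Step 3.} Let $\tilde u(t):=\pi^{-1}\int_0^\infty k(\lambda)\ln(1+t^2/\lambda^2)\,d\lambda$. For $a,t>0$ we have
$$\Bigl|\frac1\pi\int_a^\infty\ln(1+t^2/\lambda^2)\,d\lambda-t\boldsymbol1_{(t\ge a)}\Bigr|\le2a\ln(1+t^2/a^2).$$
Indeed, by scaling we may take $a=1$. For $t<1$ the left side is at most $t^2/\pi$. For $t\ge1$ it equals $\pi^{-1}\int_0^1\ln(1+t^2/\lambda^2)\,d\lambda\le\pi^{-1}(\ln(1+t^2)+2)$. Consequently $tk(t)-\tilde u(t)$ satisfies \eqref{eq:omega} with $b_n=2^{n+1}|\Delta_n|$.

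\emph{Step 4.} Let $k^{(n)}(\lambda):=0$ for $\lambda<2^n$, and for $\lambda\in I_j$, $j\ge n$, let
$$k^{(n)}(\lambda):=\min_{n\le i\le j}k_i-\min_{n-1\le i\le j}k_i=\Bigl(\min_{n\le i\le j}k_i-k_{n-1}\Bigr)_+ .$$
By telescoping, $\sum_nk^{(n)}=k$. On $[2^n,\infty)$ the function $k^{(n)}$ is non-increasing and at most $|\Delta_n|$, so $\nu_n(\lambda):=(2/\pi)\int_0^\lambda k^{(n)}$ is concave there. Put
$$\lambda_{n,l}:=\min\{\lambda\ge2^n:\nu_n(\lambda)=l\}$$
for those integers $l\ge0$ for which this set is not empty. Then $\lambda_{n,0}=2^n$. The increments of the $n$th sequence are non-decreasing and at least $1/\kappa_n$, where $\kappa_n:=|\Delta_n|+2^{-n}$. So the union $\PP$ of these sequences is admissible.

The counting function of the $n$th sequence is $\lfloor\nu_n\rfloor+1$ on $[2^n,\infty)$ and zero elsewhere. Its difference from $\nu_n$ thus lies between $0$ and $\boldsymbol1_{[2^n,\infty)}$. As $\ln(1+t^2/\lambda^2)$ decreases to $0$ in $\lambda$, integration by parts gives
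$$0\le u_\PP(t)-\tilde u(t)\le\frac12\sum_{n\ge0}\ln(1+t^2/4^n).$$
By \eqref{eq:omega}, $\tilde u-u_\PP$ is small.
\end{proof}

For a small function $\rho$ define
\begin{equation}\label{eq:Grho}
G_\rho(s):=\frac1\pi\int_0^\infty\Bigl(\frac1{s+it}+\frac1{s-it}\Bigr)\rho(t)\,dt=\frac2\pi\int_0^\infty\frac{s\rho(t)}{s^2+t^2}\,dt,\qquad s\in\HH .
\end{equation}
This function is analytic, it is real on $(0,\infty)$, and its real part is the Poisson integral of $\rho(|t|)$.

\begin{lem}\label{lem:rep}
Let $R$ satisfy {\rm(D1)} and {\rm(D2)} with some $\ve\ge0$, let $u$ be as in {\rm(D3)}, and put $\widetilde M(s):=M(s-\ve)/M(-\ve)$. If $\PP$ is admissible and $\rho:=u-u_\PP$ is small, then for some $b\in\R$
\begin{equation}\label{eq:rep}
\widetilde M(s)\,e^{G_\rho(s)}=e^{bs}M_\PP(s),\qquad s\in\HH .
\end{equation}
\end{lem}

\begin{proof}
The function $q:=\re G_\rho+\ln|\widetilde M|-\ln|M_\PP|$ is harmonic in $\HH$. Since $\rho$ is continuous, $q$ extends continuously to the imaginary axis, where it vanishes. We bound its three terms from above.

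First, $\rho(t)\le C+2\sum_na_n(\rho)\ln(1+t^2/4^n)$, and the Poisson integral of $\ln(1+t^2/4^n)$ is $2\ln|1+s/2^n|\le2|s|/2^n$. Thus $\re G_\rho(s)\le C(1+|s|)$. Second, (D1) gives $\ln|\widetilde M(s)|\le\ln\widetilde M(\re s)\le C(2+|s|)\ln(2+|s|)$. Third, by dominated convergence,
$$-\ln|M_\PP(s)|\le\sum_{\lambda\in\PP}\min\Bigl(\frac{|s|^2}{2\lambda^2},\frac{2|s|}\lambda\Bigr)=o(|s|^2).$$
Hence $q_+(s)=o(|s|^2)$ as $|s|\to\infty$ in $\HH$.

By reflection $q$ extends to a harmonic function in the plane which is odd with respect to the imaginary axis. Write $is=re^{i\varphi}$, so that $\HH$ corresponds to $0<\varphi<\pi$. Then $q=\sum_{j\ge1}c_jr^j\sin j\varphi$. From $|\sin j\varphi|\le j\sin\varphi$ and $|q|=2q_+-q$ we get
$$|c_j|r^j\le\frac{2j}\pi\int_0^\pi(2q_+-q)\sin\varphi\,d\varphi=o(r^2)-jc_1r,\qquad r\to\infty .$$
So $c_j=0$ for $j\ge2$, and $q(s)=c_1\re s$. With $b=c_1$ the two sides of \eqref{eq:rep} are analytic, have the same modulus, and are positive on $(0,\infty)$. They are therefore equal.
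\end{proof}

\begin{lem}\label{lem:pos}
Let $\rho$ be small, let $a_n:=\lceil a_n(\rho)\rceil$, and put
$$\Psi(s):=\ln s+\sum_{n\ge0}a_n\ln(1+s/2^n),\qquad s\in\HH .$$
For every sufficiently large $A$ there is a continuous $f:\R\to[0,\infty)$, vanishing on a half-line $(-\infty,x_0]$, such that
\begin{equation}\label{eq:lap}
\int_\R e^{-sx}f(x)\,dx=\exp\bigl(G_\rho(s)-A\Psi(s)\bigr),\qquad s\in\HH .
\end{equation}
\end{lem}

\begin{proof}
Write $G=G_\rho$. In this proof constants depend only on $\rho$. For $\sigma>0$ and real $y$ put
$$s:=\sigma(1+iy),\qquad\theta_n:=\frac\sigma{\sigma+2^n},\qquad V:=1+\sum_na_n\theta_n^2,\qquad g(y):=G(s)-G(\sigma),$$
$$\psi(y):=\Psi(s)-\Psi(\sigma)=\ln(1+iy)+\sum_na_n\ln(1+iy\theta_n).$$
As $0<\theta_n<1$ and $\ln(1+\theta_n^2y^2)\ge\theta_n^2\ln(1+y^2)$, we have
\begin{equation}\label{eq:psi}
\re\psi(y)\ge\tfrac12V\ln(1+y^2),\qquad\psi''(0)=V,\qquad|\psi'''(y)|\le2V .
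\end{equation}

\emph{Step 1: $\psi$ dominates $g$.} We claim that for some $C_0$ and all $\sigma>0$
\begin{align}
|g''(y)|+|g'''(y)|&\le C_0V,&&|y|\le1/2,\label{eq:c1}\\
\re g(y)&\le C_0\re\psi(y),&&y\in\R.\label{eq:c2}
\end{align}
For $|y|\le1/2$ and $t\ge0$ we have $|s\pm it|\ge(\sigma+t)/3$. Differentiating \eqref{eq:Grho} gives
$$|g''(y)|+|g'''(y)|\le C\int_0^\infty\frac{\sigma^2|\rho(t)|}{(\sigma+t)^3}\,dt\le C\Bigl(\sup_{[0,1]}|\rho|+\sum_n\theta_n^22^{-n}\int_{I_n}|\rho|\Bigr),$$
which proves \eqref{eq:c1}. Since $g'(0)$ is purely imaginary, we get $\re g(y)\le CVy^2$ for $|y|\le1/2$. Together with \eqref{eq:psi} this proves \eqref{eq:c2} in that range.

Let now $|y|>1/2$. Split $G=G_{-1}+\sum_{n\ge0}G_n$ by restricting the integral \eqref{eq:Grho} to $[0,1)$ and to the intervals $I_n$. As $|\re G_{-1}|\le\sup_{[0,1]}|\rho|$, the first piece contributes at most $C\ln(1+y^2)$ to $\re g(y)$. It remains to show that
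\begin{equation}\label{eq:piece}
\re G_n(s)-G_n(\sigma)\le Ca_n\ln(1+y^2\theta_n^2),\qquad n\ge0 .
\end{equation}
Suppose that $2^n\le2|s|$. Then $\sigma+2^n\le7\sigma|y|$, so $|y|\theta_n\ge1/7$. The Poisson kernel is positive with mass one, so $\re G_n(s)\le\sup_{I_n}\rho_+$. Also $|G_n(\sigma)|\le2^{-n}\int_{I_n}|\rho|$. The left side of \eqref{eq:piece} is thus at most $a_n$, and \eqref{eq:piece} follows.

Suppose that $2^n>2|s|$. For $z$ on the segment from $\sigma$ to $s$ and $t\in I_n$ we have $|z\pm it|\ge2^{n-1}$, whence $|G_n''(z)|\le Ca_n4^{-n}$. Since $G_n'(\sigma)$ is real, the left side of \eqref{eq:piece} is at most $Ca_n\sigma^2y^24^{-n}\le Ca_ny^2\theta_n^2$. Here $|y|\theta_n\le1/2$, so \eqref{eq:piece} follows again. The claim is proved.

\emph{Step 2: inversion.} Let $A\ge\max(2C_0,4)$ and put
$$H:=G-A\Psi,\qquad h:=g-A\psi,\qquad L:=AV\ge A,\qquad\beta:=-h''(0)=\sigma^2H''(\sigma).$$
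By \eqref{eq:psi}--\eqref{eq:c2},
\begin{equation}\label{eq:h}
|e^{h(y)}|\le(1+y^2)^{-L/4},\qquad L/2\le\beta\le2L,\qquad\sup_{|y|\le1/2}|h'''(y)|\le3L .
\end{equation}
Define
\begin{equation}\label{eq:f}
f(x):=\frac1{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}e^{H(s)+sx}\,ds=\frac\sigma{2\pi}e^{H(\sigma)+\sigma x}\int_\R e^{h(y)+i\sigma xy}\,dy .
\end{equation}
By the first bound in \eqref{eq:h} and Cauchy's theorem, $f$ is continuous and does not depend on $\sigma$. It is real, and
\begin{equation}\label{eq:fb}
|f(x)|\le\sigma e^{H(\sigma)+\sigma x},\qquad x\in\R,\ \sigma>0 .
\end{equation}
Applying \eqref{eq:fb} with a smaller $\sigma$ for $x>0$ and a larger one for $x<0$ shows that $e^{-\sigma x}f(x)$ is integrable for each $\sigma>0$. Fourier inversion now gives \eqref{eq:lap}.

\emph{Step 3: support.} The bounds on $\beta$ yield
$$\frac A{2\sigma^2}\le H''(\sigma)\le2A\Bigl(\frac1{\sigma^2}+\sum_n\frac{a_n}{(\sigma+2^n)^2}\Bigr).$$
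The right side is integrable on $[1,\infty)$, because $\sum_na_n2^{-n}<\infty$. Hence $-H'$ is a decreasing bijection from $(0,\infty)$ onto $(x_0,\infty)$ for some finite $x_0$. In particular $H(\sigma)/\sigma\to-x_0$. Letting $\sigma\to\infty$ in \eqref{eq:fb} we see that $f(x)=0$ for $x<x_0$, and by continuity for $x=x_0$.

\emph{Step 4: positivity.} For $x>x_0$ choose $\sigma$ with $x=-H'(\sigma)$. By \eqref{eq:f}, $f(x)$ is then a positive multiple of the real number
$$\int_\R\exp\bigl(h(z/\sqrt\beta)-h'(0)z/\sqrt\beta\bigr)\,dz .$$
By \eqref{eq:h} the exponent differs from $-z^2/2$ by at most $C|z|^3/\sqrt A$ when $|z|\le\sqrt{A/8}$. For all $z$ the modulus of the integrand is at most $(1+z^2/(2L))^{-L/4}\le(1+z^2/8)^{-1}$. So the integral tends to $\sqrt{2\pi}$ as $A\to\infty$, uniformly in $\sigma>0$. For large $A$ we conclude that $f>0$ on $(x_0,\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
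(i)$\Rightarrow$(ii). We have $M(-\delta)\E{U_1^{-\delta}}=\E{X_1^{-\delta}}<\infty$. With Proposition \ref{prop:nec} this gives (D1) for $\ve=\delta$. Change the probability measure by a density proportional to $X_1^{-\delta}=R^{-\delta}U_1^{-\delta}$. Under the new measure $R$ and $\U$ are still independent, and so are $X_1,\dots,X_d$. The Mellin transform of $R$ becomes $M(s-\delta)/M(-\delta)$. Proposition \ref{prop:nec}, applied under the new measure, gives (D2) and (D3) for $\ve=\delta$.

(ii)$\Rightarrow$(iii). The function $u$ of (D3) is continuous and non-negative. Take $\PP$ from Lemma \ref{lem:disc} and let $\rho:=u-u_\PP$. Apply Lemma \ref{lem:pos} with a large integer $A$, and denote the function in \eqref{eq:lap} by $N(s)$. Let $B$ be independent of $R$ and such that $-\ln B$ has density $e^{-\ve x}f(x)/N(\ve)$. Then $0<B\le e^{-x_0}$. For $\re s>-\ve$, Lemma \ref{lem:rep} gives
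\begin{align*}
\E{(RB)^s}&=\frac{\widetilde M(s+\ve)N(s+\ve)}{\widetilde M(\ve)N(\ve)}\\
&=e^{bs}\prod_{\lambda\in\PP}\frac{e^{s/\lambda}}{1+s/(\lambda+\ve)}\cdot\Bigl(1+\frac s\ve\Bigr)^{-A}\prod_{n\ge0}\Bigl(1+\frac s{2^n+\ve}\Bigr)^{-Aa_n}.
\end{align*}
Let $\PP'$ consist of the points $\lambda+\ve$, $\lambda\in\PP$, together with $A$ copies of $\ve$ and $Aa_n$ copies of $2^n+\ve$ for each $n$. The shift preserves increments. The added points have summable reciprocals and may be counted as one-term sequences. Hence $\PP'$ is admissible. Since also $\sum_{\lambda\in\PP}(1/\lambda-1/(\lambda+\ve))<\infty$, the last display equals $e^{b's}M_{\PP'}(s)$ for some real $b'$. Thus $R\cdot e^{-b'}B\equaldis R_{\PP'}$.

(iii)$\Rightarrow$(i). Let $\U'$ have the law given by Lemma \ref{lem:birth} and be independent of $(R,B)$. Then $\U:=B\U'$ is bounded and independent of $R$. The vector $R\U=(RB)\U'$ has independent components with a finite negative moment.
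\end{proof}

The tail asymptotics in Proposition \ref{prop:tail} come from the next lemma.

\begin{lem}\label{lem:gumbel}
Suppose that $M$ is finite and has no zeros in $\HH$, and that $M(s)^{1/s}$ is regularly varying at infinity with index $\kappa=1/p\in(0,\infty)$. Then all assertions about $v$ and $F$ in Proposition \ref{prop:tail}{\rm(ii)} hold.
\end{lem}

\begin{proof}
Let $\Lambda$ be the analytic logarithm of $M$ in $\HH$ which is real on $(0,\infty)$, and put
$$\Lambda_\sigma(z):=\frac{\Lambda(\sigma z)-z\Lambda(\sigma)}\sigma,\qquad z\in\HH .$$
By assumption $\Lambda_\sigma(z)\to\kappa z\ln z$ as $\sigma\to\infty$, locally uniformly on $(0,\infty)$. We have $\Lambda_\sigma(1)=0$ and $\re\Lambda_\sigma(z)\le\Lambda_\sigma(\re z)$. By the Borel--Carath\'eodory inequality the functions $\Lambda_\sigma$, $\sigma\ge1$, are locally uniformly bounded in $\HH$. By Vitali's theorem the convergence holds locally uniformly in $\HH$, together with all derivatives.

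In particular $\Lambda'(\sigma z)-\Lambda'(\sigma)\to\kappa\ln z$ for $z>0$. So $x_\sigma:=\exp(\Lambda'(\sigma))$ is regularly varying with index $\kappa$. It is continuous, and strictly increasing because $R$ is non-degenerate. Its inverse $v$ is therefore regularly varying with index $p$.

We next prove a local limit theorem by the smoothing method of Breiman (1968, Chapter 10). Give $R$ the law $r^\sigma F(dr)/M(\sigma)$, and let $\nu_\sigma$ be $\sqrt{2\pi\kappa\sigma}$ times the resulting law of $Y:=\sigma\ln(R/x_\sigma)$. The characteristic function of $Y$ is $\exp(\sigma q_\sigma(y))$, where $q_\sigma(y):=\Lambda_\sigma(1+iy)-iy\Lambda_\sigma'(1)$. Here
$$q_\sigma(0)=q_\sigma'(0)=0,\qquad q_\sigma''(y)\to-\frac\kappa{1+iy}\quad\text{locally uniformly on }\R .$$
The limit has negative real part. Hence for each $T$ there is a $c>0$ such that $\re q_\sigma(y)\le-cy^2$ on $[-T,T]$ for large $\sigma$. Also $\sigma q_\sigma(z/\sqrt\sigma)\to-\kappa z^2/2$. Let $g(x)=\int_\R\gamma(y)e^{ixy}dy$ be integrable, with $\gamma$ continuous and compactly supported. Dominated convergence gives
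$$\int g\,d\nu_\sigma=\sqrt{2\pi\kappa\sigma}\int_\R\gamma(y)e^{\sigma q_\sigma(y)}dy\to2\pi\gamma(0)=\int_\R g(x)\,dx .$$
This applies to $g(x)=e^{iax}g_0(x)$ for every real $a$, where
$$g_0(x):=\frac1{x^2}\Bigl(1-\frac{\sin x}x\Bigr)=\frac14\int_{-1}^1(1-|y|)^2e^{ixy}dy .$$
The function $g_0$ lies between two positive multiples of $1/(1+x^2)$. By L\'evy's continuity theorem $g_0\,d\nu_\sigma$ converges weakly to $g_0(x)\,dx$. For real $t$ the function $e^{-x}\boldsymbol1_{(x>t)}/g_0(x)$ is bounded and has a single discontinuity. Therefore
$$\frac{\sqrt{2\pi\kappa\sigma}\;\oF(x_\sigma e^{t/\sigma})}{M(\sigma)x_\sigma^{-\sigma}}=\int_{(t,\infty)}e^{-x}\,\nu_\sigma(dx)\to e^{-t}.$$
Take $\sigma=v(x)$. The case $t=0$ is \eqref{eq:tail}, and it shows that the upper endpoint of $F$ is infinite. Since $x+t/w(x)=x\exp((t+o(1))/v(x))$ and $\oF$ is monotone, \eqref{eq:G} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tail}]
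By Proposition \ref{prop:nec}, $M$ is finite and has no zeros in $\HH$. Put $\Lambda:=\ln M$ and $\ell(s):=\Lambda(s)/s$, which is non-decreasing on $(0,\infty)$. For $\theta\in[0,\infty)^d$ independence gives
$$\prod_iM(s\theta_i)\E{U_i^{s\theta_i}}=M\Bigl(s\sum_i\theta_i\Bigr)\boldsymbol E\Bigl\{\prod_iU_i^{s\theta_i}\Bigr\}.$$
The $L^s$ norm of a bounded variable tends to its essential supremum. Hence, as $s\to\infty$,
\begin{equation}\label{eq:sf}
\frac1s\Bigl[\sum_i\Lambda(s\theta_i)-\Lambda\Bigl(s\sum_i\theta_i\Bigr)\Bigr]\to\ln\max_{y\in\Sp}\prod_iy_i^{\theta_i}\in\R .
\end{equation}
For $\theta=(1,n,0,\dots,0)$ the left side is
$$n[\ell(ns)-\ell(s)]-(n+1)[\ell((n+1)s)-\ell(s)].$$
By induction $\ell(zs)-\ell(s)$ has a finite limit $c(z)$ for all positive integers $z$, and therefore for all positive rationals. The function $c$ is non-decreasing and $c(zz')=c(z)+c(z')$, so $c(z)=\kappa\ln z$ for some $\kappa\ge0$. By monotonicity the convergence extends to all $z>0$. Thus $M(s)^{1/s}=e^{\ell(s)}$ is regularly varying with index $\kappa$, and \eqref{eq:sf} becomes
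\begin{equation}\label{eq:max}
\max_{y\in\Sp}\prod_iy_i^{\theta_i}=\prod_i\theta_i^{\kappa\theta_i}\qquad\text{if }\theta_i>0\text{ and }\sum_i\theta_i=1 .
\end{equation}

Let $\kappa=0$. Then \eqref{eq:max} shows that $(1,\dots,1)\in\Sp$. For $s=x^{q+1}$ and large $x$ we have $M(s)^{1/s}\le x/e$, and Markov's inequality gives $\oF(x)\le\exp(-x^{q+1})$.

Let $\kappa=1/p>0$. For $y\in\Sp$ with positive coordinates take $\theta_i=y_i^p/\sum_jy_j^p$. Then $\prod_iy_i^{\theta_i}=(\sum_jy_j^p)^\kappa\prod_i\theta_i^{\kappa\theta_i}$, so $\sum_jy_j^p\le1$ by \eqref{eq:max}. Such points are dense in $\Sp$, which proves the second inclusion in \eqref{eq:supp}. By the weighted inequality of the arithmetic and geometric means, the only point of the set on the right of \eqref{eq:supp} at which $\prod_iy_i^{\theta_i}$ takes the value \eqref{eq:max} is $(\theta_1^{1/p},\dots,\theta_d^{1/p})$. This point thus belongs to $\Sp$. As $\Sp$ is closed, the first inclusion follows. Lemma \ref{lem:gumbel} gives the remaining assertions.
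\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gamma}]
We have $M(ps)=Q(s)\Gamma(\alpha+s)/\Gamma(\alpha)$ for $\re s>-\alpha$. Necessity follows from Proposition \ref{prop:nec}. If all zeros of $Q$ have negative real part, then (D1) and (D2) hold for small $\ve>0$. Stirling's formula gives $u(t)=\pi t/(2p)+O(\ln t)$, so (D3) holds as well, and Proposition \ref{prop:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fun}]
Sufficiency is the classical relation between beta and gamma laws. For necessity choose $w_0<w_1<1$ with $\pk{W\le w_0}>0$. Then $z(w_0)\le1$, and $W>w_1$ implies $z(W)<z(w_1)<1$. So $(1,1)\notin\Sp$, and we are in case (ii) of Proposition \ref{prop:tail}.

Since $z$ decreases, no point of $\Sp$ is strictly smaller than another in both coordinates. By \eqref{eq:supp} this forces $W^p+z(W)^p=1$ almost surely. Hence $X_1^p$ and $X_2^p$ are independent, positive and non-degenerate, and their sum $R^p$ is independent of their ratio. By Lukacs (1955), such variables have gamma laws with a common scale. The claim follows.
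\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:away}]
We may assume $R\ge1$. Suppose that a bounded vector decouples $R$, so that $D(0)$ holds. The function $M(-s)$ is bounded on $\overline\HH$, so \eqref{eq:logint} gives $\sum_n4^{-n}\int_0^{2^{n+1}}u(y)\,dy<\infty$. Moreover
$$a_n(u)\le\sup_{t\in I_n}\Bigl(u(t)-\frac2t\int_0^tu(y)\,dy\Bigr)_++3\cdot2^{-n}\int_0^{2^{n+1}}u(y)\,dy .$$
By \eqref{eq:test}, $u$ itself is therefore small. Lemma \ref{lem:rep} with $\ve=0$ and $\PP=\emptyset$ gives $M(s)=\exp(bs-G_u(s))\le e^{bs}$ for $s>0$, since $u\ge0$. Hence $R\le e^b$ almost surely, a contradiction.
\end{proof}

\end{document}
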